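\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{Boundary crossing Random Walks with unbounded steps: the exact range of Savage's uniqueness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For binomial and multinomial samples, convexity of the continuation sets makes bounded unbiased sequential estimators unique. We study for which exponential families this remains true. If the steps have a log-concave density $f$ on the line, it is true if and only if $\int^{\infty}x^{-3}\log f(\pm x)\,dx=-\infty$. On the integers the exact condition is $\liminf x^{2}f(\pm x)^{1/x}=0$. Sufficiency is proved in any dimension and without log-concavity. Applications are given to L\'evy processes sampled until they cross a threshold and to group sequential clinical trials.
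\end{abstract}

\end{frontmatter}

\section{Introduction}

The potential of a neuron, the surplus of an insurer and the test statistic of a sequential trial are all recorded only until they leave a prescribed region. When the process is a Random Walk (RW) with steps in an exponential family, the exit time and the exit point form a sufficient statistic, and conditioning on it produces unbiased estimators \citep{blackwell}. One would like to know whether they are the only ones. For Bernoulli steps, \cite{gms} and \cite{savage} proved that bounded unbiased estimators are unique exactly when the accessible points of each order form an interval. Multinomial plans were studied by \cite{kremers} and \cite{koike}, and \cite{br} extended Savage's theorem to them by replacing intervals with convex sets. They view such RWs as toy models for more general processes killed at a threshold (cf.\ \citealp{bd}). Their proof, like Savage's, isolates an extreme point among finitely many boundary points, so it does not apply when the overshoot is unbounded.

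For RWs with unbounded steps the available results concern uniqueness among all estimators, and they are mostly negative. \cite{ls} found a restrictive necessary condition. \cite{lh} showed that after a normal group sequential test there are infinitely many unbiased estimators of the mean and none has uniformly minimum variance. For other exponential families see \cite{lhyw} and \cite{milanzi}. These results do not settle Savage's question, since an unbiased estimator of zero need not be bounded.

We show that the answer depends on the tails of the steps, and we find the threshold. The convexity theorem holds in every dimension under a condition on the Cram\'er rate function (Theorem \ref{suff}). For log-concave laws on $\R$ or on $\Z$ the condition is also necessary (Theorem \ref{main}). Thus Savage's theorem holds for densities proportional to $e^{-|x|^{\alpha}}$ exactly when $\alpha\ge2$, and for probabilities proportional to $(x!)^{-\alpha}$ exactly when $\alpha>2$. The normal law is on one side of the threshold, and the Poisson and exponential laws are on the other. Examples and an application to clinical trials follow the main results.

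The analytic tools have a history of their own. Lemma \ref{support} is a theorem on bounded moments in the sense of \cite{mik}. A version for unbounded supports, which uses integer moments and requires Carleman's condition, is due to \cite{kmp}. The integral test with weight $x^{-3}$ occurs in a uniqueness theorem of Vul for a cosine transform of spectral theory (see \citealp{sodin}), and our Lemmas \ref{support} and \ref{osc} are close in method to that theorem and to its converse. Lemma \ref{polya} is an analogue of the theorem of \cite{polya} on positive forms, and its repeated use recalls the simulation of coins in \cite{np}.

\section{Unbiased sequential estimation in exponential families}\label{theory}

Let $\mu$ be a probability measure on $\R^{d}$. For a signed measure or a density $q$ we write $L_{q}(\theta)=\int e^{\theta\cdot x}q(dx)$, and we put $M=L_{\mu}$ and $\kappa=\log M$. Let $\Theta$ be the interior of $\{M<\infty\}$ and assume $0\in\Theta$. Under $\PP_{\theta}$ the steps $X_{1},X_{2},\dots$ are independent with law $e^{\theta\cdot x}\mu(dx)/M(\theta)$, and $S_{n}=X_{1}+\dots+X_{n}$. The parameter ranges over a nonempty open set $\Theta_{0}\subset\Theta$, which is $\Theta$ unless otherwise stated. The letter $C$ denotes constants that may change from line to line.

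A \emph{plan} is a sequence of Borel continuation sets $R_{n}\subset\R^{d}$. The RW is observed up to $N=\inf\{n\ge1:S_{n}\notin R_{n}\}$. Define
\[
\rho_{n}(dx)=\PP_{0}(N>n,\,S_{n}\in dx),\qquad \beta_{n}(dx)=\PP_{0}(N=n,\,S_{n}\in dx).
\]
The corresponding measures under $\PP_{\theta}$ are obtained by multiplying by $e^{\theta\cdot x}M(\theta)^{-n}$. The plan is \emph{closed} if $\PP_{\theta}(N<\infty)=1$ for every $\theta\in\Theta_{0}$.

\begin{theorem}[\citealp{blackwell}]\label{rb}
For a closed plan and an integrable statistic $\delta$ of $X_{1},\dots,X_{N}$, the conditional expectation
\begin{equation}\label{est}
\hat\delta=\E(\delta\mid N,S_{N})
\end{equation}
has a version that does not depend on $\theta$, and it is unbiased for $\E_{\theta}\delta$.
\end{theorem}

A closed plan is \emph{boundedly complete} if every bounded $\Delta(N,S_{N})$ with $\E_{\theta}\Delta=0$ on $\Theta_{0}$ vanishes almost surely. This is the same as saying that, for bounded $\delta$, \eqref{est} is the only bounded unbiased estimator of $\E_{\theta}\delta$ based on $(N,S_{N})$.

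The plan is \emph{simple} if, for every $n$, $\beta_{n}$ gives no mass to the closed convex hull of the support of $\rho_{n}$. Equivalently, the sets $R_{n}$ can be taken closed and convex, changing $N$ only on a null set. The simple regions of \cite{savage} and \cite{br} have this property.

Let $Y$ be a real random variable with $\E e^{tY}<\infty$ near $t=0$, and let $I(x)=\sup_{t}\{tx-\log\E e^{tY}\}$ be its rate function. For $x\ge\E Y$ the supremum may be restricted to $t\ge0$. We call $Y$ \emph{thin} if
\begin{equation}\tag{A}\label{A}
\int_{1}^{\infty}\frac{I(x)}{x^{3}}\,dx=\infty,
\end{equation}
or if $Y$ is integer valued and
\begin{equation}\tag{B}\label{B}
\limsup_{x\to\infty}\Big(\frac{I(x)}{x}-2\log x\Big)=\infty .
\end{equation}
For instance $Y$ is thin if $\log\E e^{tY}\le C(1+t^{2})$ for $t\ge0$. A thin variable has $\E e^{tY}<\infty$ for all $t\ge0$, since otherwise $I$ would grow at most linearly.

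A direction $u\neq0$ is \emph{thin} if $u\cdot X_{1}$ is thin under every $\PP_{\theta}$, $\theta\in\Theta$. In that case $\Theta+tu\subset\Theta$ for $t\ge0$. When $d=1$ it is enough to check $\theta=0$, because a change of $\theta$ adds an affine function to $I$.

\begin{theorem}\label{suff}
Consider a closed plan in which every $R_{n}$ other than $\emptyset$ and $\R^{d}$ is an intersection of half-spaces $\{u\cdot x\le c\}$ whose normals $u$ are thin and satisfy $\Theta_{0}+tu\subset\Theta_{0}$ for $t\ge0$. Then the plan is boundedly complete. In particular, if $\Theta_{0}=\Theta$ and all directions are thin, every simple closed plan is boundedly complete.
\end{theorem}

When $\mu$ is carried by the coordinate unit vectors we recover the theorem of \cite{br}. Our main result is that the tail conditions are exact.

\begin{theorem}\label{main}
Let $d=1$ and let $\mu$ be nondegenerate, with a log-concave density $f$ on $\R$ or on $\Z$. The following are equivalent.
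\begin{enumerate}
\item[(i)] Every simple closed plan is boundedly complete.
\item[(ii)] Both $X_{1}$ and $-X_{1}$ are thin.
\item[(iii)] For both choices of the sign,
\begin{align*}
\int_{a}^{\infty}\frac{\log f(\pm x)}{x^{3}}\,dx&=-\infty\ \text{ for every }a>0 &&\text{(on $\R$)},\\
\liminf_{x\to\infty}\,x^{2}f(\pm x)^{1/x}&=0 &&\text{(on $\Z$)}.
\end{align*}
\end{enumerate}
If they hold and $f$ is everywhere positive, a closed plan is boundedly complete if and only if it is simple.
\end{theorem}

On $\Z$, integrals are sums and log-concavity includes the requirement that the support be an interval. We use the standard facts that a log-concave density is unimodal and bounded by $Ce^{-a|x|}$ for some $a>0$, and that its convolution powers $f_{n}$ are log-concave \citep{sw}.

The proofs rest on four lemmas, which are established after the theorems. The first one takes the place of the choice of an extreme boundary point, and the second one shows where it stops being true.

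\begin{lemma}\label{support}
Let $\nu\ne0$ be a finite signed measure on $\R$ such that $\Lambda(t)=\log L_{|\nu|}(t)$ is finite for $t\ge0$, and let $J(x)=\sup_{t\ge0}\{tx-\Lambda(t)\}$. Suppose that $J$ satisfies \eqref{A}, or that $\nu$ is carried by $\Z$ and $J$ satisfies \eqref{B}. If $L_{\nu}$ is bounded on $[0,\infty)$, then $\nu$ vanishes on $(0,\infty)$.
\end{lemma}

\begin{lemma}\label{osc}
Let $c>0$ and let $W:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_{1}^{\infty}W(x)x^{-3}dx<\infty$. There is a function $\Phi$, continuous on the closed first quadrant and holomorphic inside it, such that
\begin{enumerate}
\item $|\Phi(w)|\le\exp(-W(|w|)-|w|^{3/2})$;
\item $g=\one_{[0,\infty)}\im\Phi$ vanishes on $(-\infty,c]$ but not identically;
\item $L_{g}$ is bounded on $\R$.
\end{enumerate}
\end{lemma}

The third lemma turns an inequality between Laplace transforms into one between densities. In the setting of Theorem \ref{main}, let $\mathcal P$ be the class of real functions $q$ that vanish on a left half-line, have $L_{|q|}<\infty$ on $\Theta$, and satisfy, for some $\theta_{0}\in\Theta$, $a>0$ and real $c$ and $A$,
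\begin{gather}
q\ge0\text{ on }(-\infty,c],\qquad \int_{x\le c}q(x)e^{\theta_{0}x}dx>\int_{x>c}|q(x)|e^{\theta_{0}x}dx,\label{P1}\\
L_{q}(\theta)\ge ae^{-A\theta}\quad\text{for all }\theta\in\Theta,\ \theta\ge\theta_{0}.\label{P2}
\end{gather}

\begin{lemma}\label{polya}
Let $q\in\mathcal P$ and $\tau\in\Theta$. For all large $n$, the function $q*f_{n}$ is nonnegative on $(-\infty,n\kappa'(\tau))$, and $(q*f_{n})\one_{[n\kappa'(\tau),\infty)}\in\mathcal P$.
\end{lemma}

\begin{lemma}\label{twostep}
A closed plan is not boundedly complete if for some $m$ there is a signed measure $\nu\ne0$ with $|\nu|\le C\beta_{m}$ and $|\nu*\mu|\le C\rho_{m}*\mu$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{suff}]
Suppose that $|\Delta|\le1$, that $\E_{\theta}\Delta=0$ on $\Theta_{0}$, and that $\Delta$ is not almost surely zero. As in \cite{savage}, let $m$ be the smallest order at which the measure $\sigma(dx)=\Delta(m,x)\beta_{m}(dx)$ is nonzero. Then $|\E_{\theta}(\Delta;N=m)|\le\PP_{\theta}(N>m)$, that is,
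\begin{equation}\label{dom}
|L_{\sigma}(\theta)|\le L_{\rho_{m}}(\theta),\qquad\theta\in\Theta_{0}.
\end{equation}
A Laplace transform on an open set determines the measure, so \eqref{dom} excludes $R_{m}=\emptyset$. Clearly $R_{m}\ne\R^{d}$.

Let $\{u\cdot x\le c\}$ be one of the half-spaces defining $R_{m}$. If $u\cdot X_{1}$ is integer valued we may replace $c$ by its integer part. Fix $\theta\in\Theta_{0}$ and let $\nu$ be the image of $e^{\theta\cdot x}\sigma(dx)$ under $x\mapsto u\cdot x-c$. Since $\rho_{m}$ is carried by the half-space, \eqref{dom} at $\theta+tu$ gives
\[
|L_{\nu}(t)|=e^{-ct}|L_{\sigma}(\theta+tu)|\le L_{\rho_{m}}(\theta),\qquad t\ge0 .
\]
Suppose $\nu\neq0$. From $|\sigma|\le\mu^{*m}$ we get $\Lambda(t)\le C-ct+m\log\E_{\theta}e^{tu\cdot X_{1}}$. Hence, for large $x$,
\[
J(x)\ge m\,I\big((x+c)/m\big)-C,
\]
where $I$ is the rate function of $u\cdot X_{1}$ under $\PP_{\theta}$. So $J$ inherits \eqref{A} or \eqref{B} from $I$, and Lemma \ref{support} applies. Whether or not $\nu=0$, we obtain
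\[
\int_{u\cdot x>c}e^{\theta\cdot x}\sigma(dx)=0 .
\]
This holds for every $\theta\in\Theta_{0}$, so $\sigma$ vanishes on $\{u\cdot x>c\}$. Countably many of these open half-spaces cover the complement of $R_{m}$, which carries $\sigma$. Thus $\sigma=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
That (ii) implies (i) is Theorem \ref{suff}.

\emph{(iii) implies (ii).} By symmetry we consider only $X_{1}$. If it is bounded above, it is thin. Otherwise take a large $x$ in the support. By log-concavity there is a $t$ with $e^{ty}f(y)\le e^{tx}f(x)$ for all $y$. With $s=1-1/x$,
\[
M(st)=\int\big(e^{ty}f(y)\big)^{s}f(y)^{1/x}dy\le Cx\,\big(e^{tx}f(x)\big)^{s}.
\]
Therefore $I(x)\ge-(1-1/x)\log f(x)-\log(Cx)$. This turns (iii) into \eqref{A} on $\R$ and into \eqref{B} on $\Z$.

\emph{(i) implies (iii).} Suppose that (iii) fails, say for the plus sign. We construct a simple closed plan that is not boundedly complete. Translating the steps affects neither (i) nor (iii), so we may assume that $f$ is positive and nonincreasing on $[0,\infty)$.

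We first find a nonzero function $g$ such that
\begin{equation}\label{g}
g=0\text{ on }(-\infty,1],\qquad |g|\le f,\qquad L_{g}\text{ is bounded on }\R .
\end{equation}
On $\R$, apply Lemma \ref{osc} with $c=1$ and $W=\log(f(0)/f)$, and multiply by $f(0)$. On $\Z$ there is an $a>0$ with $f(x)\ge(a/x^{2})^{x}$ for all $x\ge1$. Put $\gamma=a/e^{2}$ and define $g$ by
\[
\sum_{x\ge0}g(x)z^{x}=\big(1-\cos\sqrt{\gamma z}\big)^{2}=\tfrac32-2\cos\sqrt{\gamma z}+\tfrac12\cos\sqrt{4\gamma z}.
\]
Then $g(0)=g(1)=0$ and $0\le L_{g}\le4$. For $x\geq 1$ we have $|g(x)|\le(4\gamma)^{x}/(2x)!\le(a/x^{2})^{x}$, so \eqref{g} holds.

Put $n_{1}=1$, $R_{1}=[0,1]$ and $r_{1}=f\one_{[0,1]}$. Let $g_{1}=\varepsilon g$, with $0<\varepsilon\le1$ so small that $\int|g_{1}|$ and $\sup|L_{g_{1}}|$ are both less than $\int r_{1}$. Then $r_{1}+g_{1}$ and $r_{1}-g_{1}$ belong to $\mathcal P$, with $\theta_{0}=A=0$ and $c=1$.

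Choose $\tau_{j}\in\Theta$ increasing to $\sup\Theta$. Suppose that the plan is defined up to order $n_{j}$, that $r_{j}$ is the density of $\rho_{n_{j}}$, and that $r_{j}\pm g_{j}\in\mathcal P$. Take $\ell_{j}\ge jn_{j}$ so large that the conclusion of Lemma \ref{polya} holds for both functions, with $\tau=\tau_{j}$ and $n=\ell_{j}$. Set
\begin{gather*}
n_{j+1}=n_{j}+\ell_{j},\qquad R_{n}=\R\ \ (n_{j}<n<n_{j+1}),\qquad R_{n_{j+1}}=[\ell_{j}\kappa'(\tau_{j}),\infty),\\
r_{j+1}=(r_{j}*f_{\ell_{j}})\one_{R_{n_{j+1}}},\qquad g_{j+1}=(g_{j}*f_{\ell_{j}})\one_{R_{n_{j+1}}}.
\end{gather*}
Then $r_{j+1}$ is the density of $\rho_{n_{j+1}}$ and $r_{j+1}\pm g_{j+1}\in\mathcal P$, so the induction continues. The lemma also gives
\begin{equation}\label{ratio}
|g_{j}*f_{\ell_{j}}|\le r_{j}*f_{\ell_{j}}\quad\text{outside }R_{n_{j+1}},
\end{equation}
and there the right-hand side is the density of $\beta_{n_{j+1}}$.

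The plan is simple. The mean $\kappa'$ is strictly increasing and $\ell_{j}/n_{j+1}\to1$, so the law of large numbers gives
\begin{equation}\label{lln}
\PP_{\theta}(S_{n_{j}}\in R_{n_{j}})\to0\qquad\text{for every }\theta\in\Theta .
\end{equation}
In particular the plan is closed. On its stopping sets define, with $0/0=0$,
\[
\Delta(1,x)=\frac{g_{1}(x)}{f(x)},\qquad \Delta(n_{j+1},x)=-\frac{g_{j}*f_{\ell_{j}}(x)}{r_{j}*f_{\ell_{j}}(x)} .
\]
By \eqref{g} and \eqref{ratio} we have $|\Delta|\le1$, and $\Delta\ne0$ with positive probability. Since
\[
\E_{\theta}(\Delta;N=n_{j+1})=M(\theta)^{-n_{j+1}}\big(L_{g_{j+1}}(\theta)-L_{g_{j}}(\theta)M(\theta)^{\ell_{j}}\big),
\]
the partial sums telescope to $\E_{\theta}(\Delta;N\le n_{j})=M(\theta)^{-n_{j}}L_{g_{j}}(\theta)$. For $j\ge2$ we have $|g_{j}|\le f_{n_{j}}\one_{R_{n_{j}}}$, so this tends to zero by \eqref{lln}. Hence $\E_{\theta}\Delta=0$ on $\Theta$, and (i) fails.

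\emph{The last assertion.} Let $f>0$ and consider a closed plan that is not simple. For some $m$, $\beta_{m}$ charges the closed convex hull of the support of $\rho_{m}$. It does not charge the endpoints of that interval, which are null sets on $\R$ and continuation points on $\Z$. So there are $a'<a\le b<b'$ such that $\beta_{m}$ charges $[a,b]$, while $\rho_{m}$ charges both $[a',a)$ and $(b,b']$. Let $\nu$ be the restriction of $\beta_{m}$ to $[a,b]$.

For large $x$, unimodality gives $f(x-y)\le f(x-y')$ whenever $y\in[a,b]$ and $y'\in(b,b']$. Thus $\nu*f(x)\le C\rho_{m}*f(x)$. The same bound holds for large $-x$ by using $[a',a)$, and on bounded sets by positivity of $f$. By Lemma \ref{twostep} the plan is not boundedly complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{support}]
Suppose that $|\nu|$ charges $(0,\infty)$. Then $e^{\Lambda}$ is bounded away from zero on $[0,\infty)$.

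Assume \eqref{A}. For $w=\xi+i\eta$ define
\[
K(w)=\int\frac{\nu(dx)}{w-x}\quad(\eta>0),\qquad \Psi(w)=\int_{0}^{\infty}e^{-wt}L_{\nu}(t)\,dt\quad(\xi>0).
\]
Both functions are holomorphic in the open first quadrant. Splitting the second integral at any $T\ge0$ and applying Fubini's theorem on $[0,T]$, we get
\[
D(w):=K(w)-\Psi(w)=\int\frac{e^{-(w-x)T}}{w-x}\,\nu(dx)-\int_{T}^{\infty}e^{-wt}L_{\nu}(t)\,dt .
\]
For $\xi,\eta\ge1$ the modulus is at most $Ce^{\Lambda(T)-\xi T}$. Optimizing over $T$ gives $|D(w)|\le Ce^{-J(\xi)}$.

Since $J\ge-\Lambda(0)$, the function $H(z)=D(1+i+\sqrt z)$ is bounded and holomorphic in the upper half-plane and continuous on its closure. For $s>0$ we have $\log|H(s)|\le C-J(1+\sqrt s)$, so \eqref{A} yields
\[
\int_{-\infty}^{\infty}\frac{\log|H(s)|}{1+s^{2}}\,ds=-\infty .
\]
A bounded holomorphic function with this property vanishes identically \citep[Ch.~III]{koosis}. Hence $K=\Psi$ in the whole open quadrant.

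Now $\Psi$ is real on $(0,\infty)$, so $\im K(\xi+i\eta)\to0$ as $\eta\downarrow0$, locally uniformly in $\xi>0$. But $-\pi^{-1}\im K$ is the Poisson integral of $\nu$, which converges weakly to $\nu$. So $\nu$ vanishes on $(0,\infty)$, a contradiction.

Assume now that $\nu$ is carried by $\Z$ and that \eqref{B} holds. We use the classical Phragm\'en--Lindel\"of argument. The function $G(z)=\sum_{n\ge1}\nu\{n\}z^{2n}$ is entire. It is bounded on the real axis, because $G(\pm e^{t/2})-L_{\nu}(t)$ is bounded for $t\ge0$. On the circle $|z|=e^{t/2}$ we have $\log|G|\le\Lambda(t)$.

If $\Lambda(t)\ge2ae^{t/2}-C$ for all $t\ge0$ and some $a>0$, then $J(x)\le C+2x\log(x/a)-2x$, contrary to \eqref{B}. So there are radii $r\to\infty$ along which $\max_{|z|=r}\log^{+}|G|=o(r)$. In a half-disc of radius $r$, the harmonic measure of the arc at a fixed point is $O(1/r)$. It follows that $|G|\le\sup_{\R}|G|$ in both half-planes. By Liouville's theorem $G\equiv G(0)=0$, again a contradiction.
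\end{proof}

\begin{proof}[Proof of Lemma \ref{osc}]
Let $U(s)=W(2\sqrt s)+(2\sqrt s)^{3/2}$ and $s_{j}=\inf\{s\ge1:U(s)\ge j\}$ for $j\ge1$. Then
\[
\sum_{j}\frac1{s_{j}}=\int_{1}^{\infty}\frac{\#\{j:s_{j}<s\}}{s^{2}}\,ds\le\int_{1}^{\infty}\frac{U(s)}{s^{2}}\,ds<\infty .
\]
So $G(\zeta)=\prod_{j}(1+e\zeta/s_{j})^{-1}$ is holomorphic in a neighbourhood of $\{\re\zeta\ge0\}$. On that half-plane every factor has modulus at most $1$, and at most $1/e$ when $s_{j}\le|\zeta|$. Hence $|G(\zeta)|\le e^{1-U(|\zeta|)}$ for $|\zeta|\ge1$.

For $w$ in the closed first quadrant put $\zeta(w)=w\sqrt{c^{2}-w^{2}}$, where the root has argument in $[-\pi/2,0]$. This function is continuous, holomorphic in the interior, and satisfies $\re\zeta(w)\ge0$. Moreover $|\zeta(w)|\ge|w|^{2}/4$ for $|w|\ge2c$. So a small positive multiple $\Phi$ of $G\circ\zeta$ satisfies 1.

On $[0,c]$ both $\zeta$ and $\Phi$ are real. For $x>c$ we have $\zeta(x)=-is$ with $s=x\sqrt{x^{2}-c^{2}}$. The argument of $G(-is)$ is $\sum_{j}\arctan(es/s_{j})$, which lies in $(0,\pi)$ for small $s>0$. This proves 2.

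Finally, by 1 and Cauchy's theorem,
\[
\int_{0}^{\infty}e^{tx}\Phi(x)\,dx=i\int_{0}^{\infty}e^{ity}\Phi(iy)\,dy,\qquad t\in\R .
\]
The right-hand side is bounded, and taking imaginary parts gives 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{polya}]
We start with an observation. For $\theta\in\Theta$, $\varepsilon>0$ and all large $n$,
\begin{equation}\label{mono}
e^{\theta x}f_{n}(x)\ \text{ is }\begin{cases}\text{nondecreasing for }x\le n(\kappa'(\theta)-\varepsilon),\\ \text{nonincreasing for }x\ge n(\kappa'(\theta)+\varepsilon).\end{cases}
\end{equation}
Indeed this function is unimodal and proportional to the density of $S_{n}$ under $\PP_{\theta}$. The interval of radius $n\varepsilon/4$ around $n\kappa'(\theta)$ eventually has probability greater than $1/2$. If a mode were farther than $n\varepsilon$ from its centre, a disjoint translate of the interval towards that mode would have at least the same probability, which is impossible.

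Write $q_{n}=q*f_{n}$ and fix $\theta_{2}>\theta_{1}>\max(\theta_{0},\tau)$ in $\Theta$. We claim that, for all large $n$,
\begin{equation}\label{pos}
q_{n}\ge0\quad\text{on }(-\infty,n\kappa'(\theta_{2})].
\end{equation}
Otherwise, along a subsequence, $q_{n}(x_{n})<0$ and $x_{n}/n\to\xi\in[-\infty,\kappa'(\theta_{2})]$.

Suppose $\xi<\kappa'(\theta_{0})$. On $\Z$ we may take $c$ to be an integer. By \eqref{mono}, for large $n$ the function $h(y)=e^{-\theta_{0}y}f_{n}(x_{n}-y)$ is nonincreasing on a right half-line containing $c$ and the support of $q$. Then \eqref{P1} gives the contradiction
\[
q_{n}(x_{n})=\int q(y)e^{\theta_{0}y}h(y)\,dy\ge h(c)\Big(\int_{y\le c}q\,e^{\theta_{0}y}dy-\int_{y>c}|q|\,e^{\theta_{0}y}dy\Big)\ge0 .
\]

In the remaining case $\xi=\kappa'(\theta)$ with $\theta\in[\theta_{0},\theta_{2}]$. This point is interior to the convex hull of the support of $f$, so $f_{n}(x_{n})>0$ for large $n$. For small $\lambda>0$ apply \eqref{mono} at $\theta+\lambda$ and at $\theta-\lambda$. For large $n$ we obtain
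\[
e^{\theta y-\lambda|y|}\le\frac{f_{n}(x_{n}-y)}{f_{n}(x_{n})}\le e^{\theta y+\lambda|y|},
\]
where the upper bound holds for all $y$ and the lower bound for $|y|\le\varepsilon n$, with $\varepsilon>0$ depending on $\lambda$. By dominated convergence $q_{n}(x_{n})/f_{n}(x_{n})\to L_{q}(\theta)$, which is positive by \eqref{P2}. This contradiction proves \eqref{pos}, and with it the first assertion of the lemma.

Let $\tilde q=q_{n}\one_{[n\kappa'(\tau),\infty)}$ and $E_{n}=[n\kappa'(\tau),n\kappa'(\theta_{2})]$. Clearly $L_{|\tilde q|}\le L_{|q|}M^{n}<\infty$ on $\Theta$. By the law of large numbers,
\[
\eta_{n}:=M(\theta_{1})^{-n}\int_{x\notin E_{n}}|q_{n}(x)|e^{\theta_{1}x}dx\le\int|q(y)|e^{\theta_{1}y}\,\PP_{\theta_{1}}(y+S_{n}\notin E_{n})\,dy\to0 .
\]
On the other hand $M(\theta_{1})^{-n}L_{q_{n}}(\theta_{1})=L_{q}(\theta_{1})>0$. Together with \eqref{pos}, this shows that for large $n$ the function $\tilde q$ satisfies \eqref{P1}, with $\theta_{1}$ and $n\kappa'(\theta_{2})$ in place of $\theta_{0}$ and $c$.

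For $\theta=\theta_{1}+t\in\Theta$ with $t\ge0$, \eqref{P2} and the convexity of $\kappa$ give
\begin{align*}
L_{\tilde q}(\theta)&\ge L_{q}(\theta)M(\theta)^{n}-\eta_{n}M(\theta_{1})^{n}e^{n\kappa'(\tau)t}\\
&\ge M(\theta_{1})^{n}\Big(ae^{-A\theta_{1}}e^{(n\kappa'(\theta_{1})-A)t}-\eta_{n}e^{n\kappa'(\tau)t}\Big).
\end{align*}
Take $n$ so large that $n\kappa'(\theta_{1})-A\ge n\kappa'(\tau)$ and $\eta_{n}<ae^{-A\theta_{1}}$. The last expression is then at least a positive constant times $e^{n\kappa'(\tau)t}$, which is \eqref{P2} for $\tilde q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{twostep}]
The statistic
\[
\delta=\frac{d\nu}{d\beta_{m}}(S_{m})\,\one_{\{N=m\}}-\frac{d(\nu*\mu)}{d(\rho_{m}*\mu)}(S_{m+1})\,\one_{\{N>m\}}
\]
is bounded and has mean $L_{\nu}M^{-m}-L_{\nu*\mu}M^{-m-1}=0$. By Theorem \ref{rb}, $\hat\delta$ is a bounded unbiased estimator of zero. On $\{N=m\}$ it equals $(d\nu/d\beta_{m})(S_{m})$, which is not almost surely zero.
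\end{proof}

\section{Examples}\label{examples}

The plan built in the proof of Theorem \ref{main} is tailored to the law of the steps. In the following families the dichotomy already appears for a constant threshold. Let $d=1$ and $R_{n}=(-\infty,b]$ for all $n$, where $b>0$ and $\mu((-\infty,b])>0$. Let $\Theta_{0}=\{\theta\in\Theta:\kappa'(\theta)>0\}$, which we assume nonempty. This \emph{first passage plan} is closed, and by Theorem \ref{suff} it is boundedly complete whenever $X_{1}$ is thin.

\subsection{A L\'evy process sampled until it crosses a threshold}

\begin{proposition}\label{levy}
If $\mu$ is infinitely divisible, the first passage plan is boundedly complete if and only if the L\'evy measure of $\mu$ vanishes on $(0,\infty)$.
\end{proposition}

\begin{proof}
Without upward jumps the L\'evy--Khintchine formula gives $\kappa(t)\le C(1+t^{2})$ for $t\ge0$, so $X_{1}$ is thin.

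Otherwise, let $\Pi\ne0$ be the restriction of the L\'evy measure to some $[a,\infty)$ with $a>0$. Let $p$ be its mass and put $Q_{s}=\sum_{i\ge0}s^{i}\Pi^{*i}/i!$, so that $Q_{s}*Q_{s'}=Q_{s+s'}$. Then $\mu=e^{-p}\mu_{0}*Q_{1}$ for a probability measure $\mu_{0}$, which must charge $(-\infty,b]$. Choose $h$ such that the restriction $\sigma$ of $\mu_{0}$ to $[-h,b]$ is nonzero, and note that $\sigma\le e^{p}\rho_{1}$. Choose $j$ with $ja-h>b$ and set
\[
\nu=\sigma*\Pi^{*j}*Q_{-1/2}.
\]
Since $i^{j}2^{-i}$ is bounded in $i$, we have $\Pi^{*j}*Q_{1/2}\le CQ_{1}$. Thus $|\nu|\le C\mu$, and since $\nu$ is carried by $(b,\infty)$, also $|\nu|\le C\beta_{1}$. Moreover
\[
\nu*\mu=e^{-p}\sigma*\mu_{0}*\Pi^{*j}*Q_{1/2}
\]
is a nonzero positive measure bounded by $C\sigma*\mu\le C\rho_{1}*\mu$. Lemma \ref{twostep} applies.
\end{proof}

Uniqueness therefore fails for the aggregate loss process of classical ruin theory. For an explicit instance, sample Poisson counts of mean $\lambda$ until one of them is nonzero. Put $\Delta(1,x)=x(-1/2)^{x-1}$, $\Delta(2,x)=-x(1/2)^{x-1}$, and $\Delta=0$ for $N\ge3$. This estimator is bounded and has mean $\lambda e^{-3\lambda/2}-\lambda e^{-3\lambda/2}=0$.

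\subsection{RWs with exponential power steps}

\begin{proposition}
Let $f(x)$ be proportional to $e^{-|x|^{\alpha}}$ with $\alpha\ge1$. On $\R$ the first passage plan is boundedly complete if and only if $\alpha\ge2$. On $\Z$ it is boundedly complete if and only if $\alpha>1$.
\end{proposition}

\begin{proof}
In the stated ranges $X_{1}$ is thin by Theorem \ref{main}. For the converse, note that $f\le C\rho_{1}*f$. On $\Z$ this holds because $\rho_{1}$ charges $0$. On $\R$ it follows from unimodality and positivity, because $\rho_{1}$ charges both sides of $0$. On $\Z$ with $\alpha=1$ we have $f(x-y)\le e^{|y|}f(x)$, so Lemma \ref{twostep} applies to a point mass at any integer $y>b$.

On $\R$ with $\alpha<2$, take $\gamma\in(\alpha,2)$ and let $\Phi$ and $g$ be given by Lemma \ref{osc} with $c=b$ and $W(x)=x^{\gamma}$. Then $|g|\le Cf$, and it remains to show $|g*f|\le Cf$. For $x\le0$ this follows from the monotonicity of $f$. For $x>0$, the range $y>x$ contributes $O(e^{-x^{\gamma}})$ to the convolution. The rest is a constant times the imaginary part of
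\[
\int_{0}^{x}\Phi(w)e^{-(x-w)^{\alpha}}dw .
\]
By Cauchy's theorem we may replace $[0,x]$ by the two vertical half-lines $w=iy$ and $w=x+iy$, $y\ge0$. The function $\re(v-i)^{\alpha}-v^{\alpha}$ is bounded for $v>0$, so $\re(x-iy)^{\alpha}\ge x^{\alpha}-Cy^{\alpha}$. The integrand is therefore bounded by $\exp(-x^{\alpha}+Cy^{\alpha}-y^{\gamma})$ on the first half-line, and by $\exp(y^{\alpha}-(x^{\gamma}+y^{\gamma})/2)$ on the second. Both integrals are $O(e^{-x^{\alpha}})$.
\end{proof}

\section{Sequential estimation and clinical trials}

In a group sequential trial with at most $K$ patients we have $R_{K}=\emptyset$, and $R_{n}=\R^{d}$ between the interim analyses. Whether bounded unbiased estimators are unique depends on the type of endpoint.

For Poisson counts or exponential lifetimes and groups of equal size, take the total of a group as one step. The second half of the proof of Proposition \ref{levy} uses only closure and the form of $R_{1}$. So uniqueness fails as soon as the first analysis consists of an upper stopping boundary.

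For normal responses $Y_{i}$ with unknown mean and variance, the steps are $X_{i}=(Y_{i},Y_{i}^{2})$. Every direction with $u_{2}\le0$ is thin, because $u\cdot X_{1}$ is then normal or bounded above. A repeated two-sided $t$-test continues on sets $\{(s,q):s^{2}\le\gamma q\}$ with $\gamma>0$. Such a set is the intersection of the half-planes $2as-\gamma q\le a^{2}$, $a\in\R$, so Theorem \ref{suff} applies. For any cutoff $y_{0}$, then, $\PP(Y_{1}>y_{0}\mid N,S_{N})$ is the only unbiased estimator of the response probability that is based on the sufficient statistic and takes values in $[0,1]$.

Finally consider $d$ normal endpoints with unknown mean $\theta$ and known nonsingular covariance, which we may take to be the identity. The estimator $\hat\theta=\E(X_{1}\mid N,S_{N})$ is that of \cite{ef}. For $d=1$, \cite{lh} showed that it is not best among all unbiased estimators, but that it is best among the truncation-adaptable ones. Our method gives an optimality property that refers only to the design actually used. Call a statistic \emph{tempered} if for every $\varepsilon>0$ it is bounded by $C_{\varepsilon}\exp(\varepsilon\sum_{i\le N}|X_{i}|)$. Every estimator of polynomial growth is tempered.

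\begin{proposition}
In such a trial with closed convex continuation sets, $\hat\theta$ is the only tempered unbiased estimator of $\theta$ based on $(N,S_{N})$. Under every convex loss it has uniformly minimum risk among all tempered unbiased estimators.
\end{proposition}

\begin{proof}
We first show that if $\delta$ is tempered, then
\begin{equation}\label{temp}
|\hat\delta|\le C_{\varepsilon}e^{\varepsilon|S_{N}|}\qquad\text{for every }\varepsilon>0 .
\end{equation}
This is clear on $\{N=1\}$. Given $N=n\ge2$ and $S_{n}=x$, the law of $s=(S_{1},\dots,S_{n-1})$ is proportional to $e^{x\cdot s_{n-1}}\pi(ds)$. Here $\pi$ does not depend on $x$, and $\int e^{2a|s|^{2}}d\pi<\infty$ for some $a>0$. The normalizing constant is at least $e^{-C(1+|x|)}$, and $x\cdot s_{n-1}\le a|s|^{2}+|x|^{2}/(4a)$. Hence the conditional mean of $e^{a|s|^{2}}$ is at most $e^{ar^{2}/2}$, where $r=C(1+|x|)$. Splitting at $|s|=r$, the conditional mean of $e^{\varepsilon|s|}$ is at most $e^{\varepsilon r}+e^{\varepsilon^{2}/(2a)}$. This proves \eqref{temp}, and in particular $\hat\theta$ is tempered.

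Now let $\delta$ be tempered and unbiased, and let $\Delta$ be a coordinate of $\hat\delta-\hat\theta$. We repeat the proof of Theorem \ref{suff} with $|u|=1$. Since $\E_{\theta+tu}e^{\varepsilon|X_{1}|}\le Ce^{\varepsilon t}$ and at most $K$ steps remain, \eqref{temp} gives, in place of \eqref{dom},
\[
|L_{\sigma}(\theta+tu)|\le Ce^{K\varepsilon t}\int e^{\varepsilon|x|+(\theta+tu)\cdot x}\rho_{m}(dx)\le Ce^{(c+K\varepsilon)t},\qquad t\ge0 .
\]
Also $\log L_{|\sigma|}(\theta+tu)\le C(1+t^{2})$. Lemma \ref{support} therefore shows that $\sigma$ vanishes on $\{u\cdot x>c+K\varepsilon\}$. Letting $\varepsilon\to0$, we conclude as before that $\Delta=0$. Thus $\hat\delta=\hat\theta$, and Jensen's inequality gives the statement on the risk.
\end{proof}

\section{Conclusion}

Convexity of the continuation sets ensures uniqueness of bounded unbiased estimators well beyond multinomial sampling, but only up to a definite weight of the tails. For log-concave laws on the line and on the integers, conditions \eqref{A} and \eqref{B} are necessary and sufficient for all simple closed plans to be boundedly complete. When they fail, particular plans such as fixed sample sizes remain complete, but the examples of Section \ref{examples} show that a constant threshold can already destroy uniqueness. In higher dimensions, and for laws that are neither log-concave nor infinitely divisible, only sufficiency has been proved here.

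\end{document}
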